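\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathsf D}
\newcommand{\Q}{\mathsf Q}
\renewcommand{\Cap}{\operatorname{Cap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\calB}{\mathcal B}
\newcommand{\calD}{\mathcal D}
\newcommand{\calL}{\mathcal L}
\newcommand{\calS}{\mathcal S}
\newcommand{\one}{\mathbf 1}

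\title{Convergence Rates for Hitting Laws and Capacities\\
of Elliptically Regularized Hypoelliptic Langevin Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He--Li--Wang--Zhu (2026, \textit{arXiv:2607.19752}) constructed the capacity of the third-order Langevin diffusion on $\R^{3d}$ by adding noise of intensity $\delta$ to the unforced coordinates and proving that hitting laws of phase-space balls converge as $\delta\downarrow0$. We find the exact speed of this convergence for $d\ge3$, at fixed temperature and inside a bounded outer ball. The joint law of the hitting time and of the sphere that is hit converges in total variation at rate $\delta$, locally uniformly in the starting point, and the capacity has a first-order expansion with an explicit coefficient. The first-order bounds hold for a class of H\"ormander diffusions containing Langevin chains of every order, in any bounded smooth domain whose curvature in the noise directions has rank at least three at the characteristic points. An example shows that rank two is not enough. Without the rank condition we prove the rate $\delta^{1/2}$. For balls in every dimension, the equilibrium measures converge in total variation to a bounded boundary flux, and the whole-space capacity--hitting identity holds for every smooth potential with integrable Gibbs weight.
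\end{abstract}

\noindent\textbf{Keywords:} hitting-law stability; rate of convergence; elliptic regularization; equilibrium measure; capacity; third-order Langevin diffusion; characteristic boundary.

\smallskip
\noindent\textbf{2020 Mathematics Subject Classification:} Primary 60J45; Secondary 35H10, 35B25, 60J60.

\section{Introduction}

\textit{Langevin algorithms} draw samples from a density proportional to $e^{-U(\theta)/\eps}$ on $\R^d$ by simulating a diffusion. The \textit{overdamped} diffusion forces $\theta$ directly, and the \textit{underdamped} diffusion forces a momentum. The \textit{third-order Langevin diffusion} of \cite{MMW21} moves the noise one step further away:
\begin{equation}\label{eq:third}
\begin{cases}
d\theta_t=p_t\,dt,\\
dp_t=-L^{-1}\nabla U(\theta_t)\,dt+\gamma r_t\,dt,\\
dr_t=-\gamma p_t\,dt-\gamma r_t\,dt+\sqrt{2\gamma\eps/L}\,dW_t,
\end{cases}
\end{equation}
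where $\gamma,L,\eps>0$. Its Gibbs measure $\pi^\eps$ has density proportional to $e^{-H/\eps}$, with $H=U(\theta)+\frac L2(|p|^2+|r|^2)$.

If $U$ has several wells, the sampler must travel between neighborhoods $A$ and $B$ of their minima. Potential theory describes these transitions through the committor $h$, its adjoint $h^*$, and the capacity. For \eqref{eq:third}, every bounded smooth set has \emph{characteristic} boundary points, where all noise directions are tangent to the boundary. He, Li, Wang and Zhu \cite{HLWZ26} therefore add a reversible diffusion of intensity $\delta$ in the variables $q=(\theta,p)$. They prove that hitting laws of balls converge as $\delta\downarrow0$, and deduce a weak equilibrium measure and a capacity--hitting identity. Their stability theorem gives no rate.

The added noise moves a trajectory by an amount of order $\sqrt\delta$, and $h$ can be discontinuous at characteristic points. We show that, for balls and $d\ge3$, the error in the hitting law is nevertheless of order $\delta$, and that
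\begin{equation}\label{eq:expansion}
\Cap_\delta=\Cap+\eps\delta\int_\Omega\nabla_qh\cdot\nabla_qh^*\,d\pi^\eps+o(\delta).
\end{equation}
Here $\Omega$ is the bounded region between $A$, $B$ and an outer sphere.

Three lines of earlier work are relevant. First, the potential theory of metastability is presented in \cite{BdH15} for reversible processes and in \cite{LMS19} for non-reversible elliptic diffusions. It supplies the identities that we use at fixed $\delta>0$.

Second, the regularization approach to degenerate capacities is due to Lee, Ramil and Seo \cite{LRS26} for the underdamped diffusion. They leave open the definition of the capacity as a boundary integral of a normal derivative. The approach was extended to \eqref{eq:third} in \cite{HLWZ26} and applied to the Eyring--Kramers law in \cite{WZ26}. We take from \cite{LRS26,HLWZ26} the regularization itself, and the idea of bounding nearly characteristic hits by the occupation time of a thin layer.

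Third, elliptic regularization is a classical tool for degenerate Dirichlet problems \cite{OR73}. Boundary regularity is known for non-characteristic boundaries \cite{Der71,BKS84} and for kinetic equations in position cylinders \cite{Sil22,KW26}. Closest to our geometry, Ramil and Rousset \cite{RR26} classify the regular points of general smooth domains for position--momentum processes and exhibit discontinuous solutions. In their classification, a grazing point with nonnegative momentum Hessian of the boundary distance is irregular exactly when that Hessian has rank at least three. The same threshold appears here for the rate. We know of no earlier first-order rate for this regularization in domains such as phase-space balls.

Our contributions, all at fixed $\eps$ and for the diffusions of Assumption~\ref{ass:dyn}, are the following.
\begin{enumerate}[label=(\roman*)]
\item In bounded smooth domains, hitting laws converge at rate $\sqrt\delta$. Under the rank condition, which holds for balls when $d\ge3$, the locally uniform rate is $\delta$. This order is exact when $\Omega$ is connected (Theorem~\ref{thm:main}).
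\item Under the rank condition the capacity satisfies \eqref{eq:expansion}. If the characteristic set has zero surface measure, the equilibrium measures converge in total variation to a classical flux (Theorem~\ref{thm:measure}).
\item For Langevin chains, the whole-space identity needs only $U\in C^\infty$ and $e^{-U/\eps}\in L^1$ (Proposition~\ref{prop:whole}). This removes the growth and moment assumptions of \cite{HLWZ26}.
\item At rank two, the first-order rate can fail (Theorem~\ref{thm:two}).
\end{enumerate}

The main new estimate is a bound on the full gradient of $h_\delta$ in $L^2(\Omega)$, uniform in $\delta$. The usual energy estimate controls only $\sqrt\delta\,\nabla_qh_\delta$ in the unforced directions. On a sphere we bound the gradient by $C(\delta+|r|^2)^{-1}$, carry this bound inside along the derivative flow, and show that the result is square integrable. Three curved noise directions bring the estimate to the borderline, and hypoellipticity provides the remaining small power.

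Section~\ref{sec:main} states the assumptions and the stability theorem, which is proved in Section~\ref{sec:rates}. Section~\ref{sec:measure} treats equilibrium measures, Section~\ref{sec:whole} the whole space, and Section~\ref{sec:two} the rank threshold. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} contains the uniform interior estimates.

\paragraph{Notation.}
$B(z,\rho)$ is an open Euclidean ball, $|E|$ is the Lebesgue measure of $E$, and $dS$ is surface measure. The norms $\|\cdot\|_p$ refer to Lebesgue measure. For a function of bounded variation, $|Df|$ is the total variation of its gradient on $\R^N$, and $|Df|(V)$ is its variation on $V$. A star marks the adjoint process, and the index $\delta=0$ is often omitted. Constants $c,C>0$ may change between lines and may depend on $\eps$, but never on $\delta$.

\section{Main Results}\label{sec:main}

\begin{assumption}[Dynamics]\label{ass:dyn}
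Write $z=(q,r)\in\R^{N-d}\times\R^d$, with $1\le d<N$. Let $\eps,a>0$, let $H\in C^\infty(\R^N)$, and let $\Q$ be a constant antisymmetric matrix. For $0\le\delta\le1$, let $\Pbb_z^\delta$ be the law, up to explosion, of
\[
dZ_t=b_\delta(Z_t)\,dt+\sqrt{2\eps\D_\delta}\,dW_t,\qquad
\D_\delta=\operatorname{diag}(\delta I_{N-d},aI_d),\qquad
b_\delta=(\Q-\D_\delta)\nabla H,
\]
started at $z$. We assume that the fields $\partial_{r_i}$ and their iterated brackets with $b_0,\partial_{r_1},\dots,\partial_{r_d}$ span $\R^N$ at every point.
\end{assumption}

Let $\pi^\eps(dz)=\varpi(z)\,dz$, where $\varpi$ is a fixed positive multiple of $e^{-H/\eps}$. The generator is
\[
\calL_\delta f=\eps\varpi^{-1}\nabla\cdot\big(\varpi(\D_\delta+\Q)\nabla f\big)=\calL_0f+\delta\calS f,
\qquad \calS=\eps\Delta_q-\nabla_qH\cdot\nabla_q.
\]
The adjoint process has $-\Q$ in place of $\Q$. Since $b_0+b_0^*$ is a smooth combination of the $\partial_{r_i}$, it also satisfies Assumption~\ref{ass:dyn}. Every estimate below therefore applies to both processes.

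\begin{remark}[Langevin chains]\label{rem:chain}
A \emph{Langevin chain} of order $n\ge2$ has $z=(x_1,\dots,x_n)\in\R^{nd}$, $r=x_n$, and $H=U(x_1)+\frac L2\sum_{j\ge2}|x_j|^2$. The only nonzero blocks of $\Q$ are $\Q_{j,j+1}=-\Q_{j+1,j}=\gamma_jI_d$, with $\gamma_j\ne0$. Bracketing the $x_j$-directions with $b_0$ produces the $x_{j-1}$-directions modulo later ones. Thus Assumption~\ref{ass:dyn} holds for every smooth $U$. The choice $n=3$, $\gamma_1=1/L$, $\gamma_2=a=\gamma/L$ gives \eqref{eq:third} with the regularization of \cite{HLWZ26}.
\end{remark}

\paragraph{Bounded-domain setup.}
A \emph{smooth set} is a bounded open set with $C^\infty$ boundary. For a smooth set $G$, let $\tau=\inf\{t\ge0:Z_t\notin G\}$. Fix $\phi\in C_b^\infty(\R^N)$ with $G=\{\phi>0\}$, equal to the signed distance near $\partial G$, and bounded away from zero elsewhere. The inward normal is $\nu=\nabla\phi$. Put
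\[
\Gamma=\{z\in\partial G:\nabla_r\phi(z)=0\},\qquad
\alpha_\delta=\nabla\phi\cdot\D_\delta\nabla\phi.
\]
Let $A\ne\varnothing$, $B$ and $\calD$ be smooth sets such that $\overline A$ and $\overline B$ are disjoint subsets of $\calD$. We allow $B=\varnothing$. Set $\Omega=\calD\setminus(\overline A\cup\overline B)$. With $G=\Omega$, the committors are
\[
h_\delta(z)=\Pbb_z^\delta(Z_\tau\in\partial A),\qquad
h_\delta^*(z)=\Pbb_z^{\delta,*}(Z_\tau\in\partial A).
\]
We extend them by $1$ on $\overline A$ and by $0$ on $\overline B\cup\calD^c$.

\begin{assumption}[Rank condition]\label{ass:rank}
The matrix $\nabla_r^2\phi(z)$ has rank at least three for every $z\in\Gamma$.
\end{assumption}

On a sphere of radius $\rho$ we have $\nabla_r^2\phi=\pm\rho^{-1}I_d$ at the characteristic points. For balls, the rank condition therefore means $d\ge3$.

\begin{theorem}[Rates for the stability of hitting laws]\label{thm:main}
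Suppose Assumption~\ref{ass:dyn} holds. Let $G$ be a smooth set, $K\subset G$ compact, and $\varphi\in C^\infty(\overline G)$. There are $c,C>0$ such that, for every Borel function $\Theta$ on $[0,\infty)$ with $|\Theta(t)|\le e^{ct}$, the error
\[
e_\delta(z)=\E_z^\delta[\Theta(\tau)\varphi(Z_\tau)]-\E_z[\Theta(\tau)\varphi(Z_\tau)],\qquad0<\delta\le1,
\]
has properties (i) and (ii) below.
\begin{enumerate}[label=(\roman*)]
\item $\sup_K|e_\delta|\le C\sqrt\delta$. If $\Theta(t)=\one_{\{t\le M\}}$ with $M\le\infty$, then also $\|e_\delta\|_{L^1(G)}\le C\sqrt\delta$.
\item If $G$ satisfies Assumption~\ref{ass:rank}, then
\[
\sup_K|e_\delta|\le C\delta,
\]
and $e_\delta/\delta$ converges uniformly on $K$ as $\delta\downarrow0$.
\item If $\Omega$ satisfies Assumption~\ref{ass:rank}, then $h\in H^1(\Omega)$ and $h_\delta\to h$ in $H^1(\Omega)$. If in addition $\Omega$ is connected, then $\dot h=\lim_{\delta\downarrow0}(h_\delta-h)/\delta$ is not identically zero. Thus the order in (ii) is exact.
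\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with \cite{HLWZ26}]
Let $\varphi$ be $1$ on one boundary component and $0$ on the others, and take the supremum over $|\Theta|\le1$. This bounds the total variation distance between the joint laws of the exit time and the exit component. The $L^1$ bound in (i) gives a rate for the committors, for the probabilities of killing by time $M$, and for their products. The choice $G=\calD\setminus\overline B$, $K=\partial A$, $\Theta(t)=c(t\wedge M)$ treats the truncated mean killing times, uniformly in $M\le\infty$. These are the functionals in the stability theorem of \cite{HLWZ26}. That paper uses entrance times of open balls and identifies them with the first contact times used here.
\end{remark}

We now localize. Fix an open ball $O\supset\overline G$ and $\chi\in C_c^\infty(\R^N)$ equal to $1$ near $\overline O$. Let $X_t^\delta(z)$ be the flow of the equation with drift $\chi b_\delta$, driven by the same $W$ for all $\delta$ and $z$. The noise is additive. Hence, for $t\le2$, $X_t^\delta$ is a diffeomorphism, and its first two derivatives and those of its inverse are bounded by a deterministic constant. Let $P_t^\delta$ and $T_t^\delta$ be the semigroups killed on leaving $O$ and $G$. For an open set $V\subset\R\times O$, put
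\[
\|u\|_{-m,V}=\sup\Big\{\Big|\iint u\psi\Big|:\psi\in C_c^\infty(V),\ \|\psi\|_{C^m}\le1\Big\}.
\]
The following standard facts are derived in Appendix~\ref{app}.

\begin{proposition}[Basic properties]\label{prop:basic}
There are $m_0\ge1$ and $c_0>0$ such that, uniformly in $0\le\delta\le1$:
\begin{enumerate}[label=(\alph*)]
\item $\|P_t^\delta f\|_1\le C\|f\|_1$ and $\|P_t^\delta f\|_\infty\le Ct^{-m_0}\|f\|_1$ for $0<t\le2$.
\item $\|T_t^\delta f\|_p\le Ce^{-c_0t}\|f\|_p$ for $p\in\{1,\infty\}$. If $f$ is bounded and $t>0$, then $T_t^\delta f$ is continuous in $G$.
\item Let $V\subset\R\times O$ be bounded and open, $K'\subset V$ compact, and $k,m\ge0$. For smooth $u$,
\[
\|u\|_{C^k(K')}\le C\big(\|(\partial_t-\calL_\delta)u\|_{C^k(V)}+\|u\|_{-m,V}\big).
\]
If $(\partial_t-\calL_\delta)u\le0$, then $\sup_{K'}u\le C\|u\|_{L^1(V)}$. The constants are invariant under time translations.
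\end{enumerate}
\end{proposition}

\subsection{Quantitative Boundary Stability}\label{sec:rates}

We first prove the square-root rate. For a fixed noise path, consider the closed set of starting points that have left $G$ by time $t$:
\[
E_t^\delta=\bigcup_{0\le s\le t}(X_s^\delta)^{-1}(G^c).
\]
We control its boundary through an interior ball property, as is done for reachable sets in control theory \cite{CC06}.

\begin{lemma}[Geometry of the exit set]\label{lem:geometry}
Let $\omega=1+\sup_{s\le1}|W_s|$. For $t\le1$,
\[
|D\one_{E_t^\delta}|\le C,\qquad |E_t^\delta\triangle E_t^0|\le C\omega\sqrt\delta.
\]
\end{lemma}

\begin{proof}
The set $G^c$ is a union of closed balls of a fixed radius $\rho_0$. Let $X=X_s^\delta$, and let $z$ lie in the preimage of one such ball, with center $y$. If $|X(z)-y|\le\rho_0/2$, the preimage contains a ball of deterministic radius centered at $z$. Otherwise $g=|X-y|^2$ satisfies $|\nabla g(z)|\ge c$ and
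\[
g(z')\le g(z)+\nabla g(z)\cdot(z'-z)+C|z'-z|^2,\qquad|z'-z|\le1.
\]
Then $g\le g(z)$ on a closed ball of deterministic radius whose boundary contains $z$. Hence $E=E_t^\delta$ is a union of closed balls of a deterministic radius $\rho_1$.

For a bounded set $Y$, write $Y_\ell=\{\dist(\cdot,Y)\le\ell\}$. Kneser's inequality \cite{Kne51} gives $|Y_{\ell'}|\le(\ell'/\ell)^N|Y_\ell|$ for $\ell'\ge\ell>0$. Apply it to the set of centers lying within distance $\rho_1+1$ of $G$. Since $E^c\subset G$, we get
\begin{equation}\label{eq:parallel}
|\{z\notin E:\dist(z,E)\le\ell\}|\le C\ell
\end{equation}
for $\ell\le1$, and trivially for $\ell>1$. Thus $\|\one_E(\cdot+e)-\one_E\|_1\le C|e|$ for all $e\in\R^N$, which is the first claim.

Differentiating the flow in $\beta=\sqrt\delta$ and using Gr\"onwall's lemma gives
\begin{equation}\label{eq:beta}
|\partial_\beta X_s^{\beta^2}(z)|\le C\omega,\qquad s\le1,\quad z\in\R^N.
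\end{equation}
If $X_s^\delta(z)\notin G$, then $(X_s^0)^{-1}(X_s^\delta(z))$ belongs to $E_t^0$ and lies within $C\omega\sqrt\delta$ of $z$. The same holds with $0$ and $\delta$ exchanged. Now apply \eqref{eq:parallel}.
\end{proof}

Bounded variation leads to a square-root rate, as in vanishing viscosity for conservation laws \cite{Kuz76}. To make the rate uniform in time we use an inequality of Lasota--Yorke type \cite{LY73}.

\begin{proposition}[Killed semigroups]\label{prop:sqrt}
There is $c_1\in(0,c_0]$ such that, for $f\in C^1(\overline G)$, $0<\delta\le1$ and $t\ge0$,
\[
|DT_t^\delta f|\le Ce^{-c_1t}\|f\|_{C^1},\qquad
\|T_t^\delta f-T_t^0f\|_1\le C\sqrt\delta\,e^{-c_1t}\|f\|_{C^1}.
\]
\end{proposition}

\begin{proof}
First let $f\in C_c^\infty(\R^N)$ and $t\le1$. We have $T_t^\delta f(z)=\E[\one_{\{z\notin E_t^\delta\}}f(X_t^\delta(z))]$. The product rule and Lemma~\ref{lem:geometry} give, for open $V\subset\R^N$,
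\[
|DT_t^\delta f|(V)\le C\|f\|_\infty+C\int_{V\cap G}T_t^\delta|\nabla f|\,dz.
\]
Take first $V=\R^N$. Then take $t=1$ and $V=\{\phi<\ell\}$, for which the last integral is at most $C\ell\|\nabla f\|_1$ by Proposition~\ref{prop:basic}(a). On $\{\phi>\ell/2\}$, part (c) gives $|\nabla T_1^\delta f|\le C_\ell\|f\|_\infty$. Fixing $\ell$ small, we obtain
\begin{equation}\label{eq:LY}
|DT_t^\delta f|\le C(\|f\|_\infty+|Df|),\qquad
|DT_1^\delta f|\le\tfrac12|Df|+C\|f\|_\infty.
\end{equation}
By \eqref{eq:beta} and a change of variables, $\|f\circ X_t^\delta-f\circ X_t^0\|_1\le C\omega\sqrt\delta\,|Df|$. With Lemma~\ref{lem:geometry} this yields
\begin{equation}\label{eq:step}
\|T_t^\delta f-T_t^0f\|_1\le C\sqrt\delta\,(\|f\|_\infty+|Df|),\qquad t\le1.
\end{equation}
By mollification and $L^1$ continuity, \eqref{eq:LY} and \eqref{eq:step} extend to bounded, compactly supported functions of bounded variation.

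Now extend $f\in C^1(\overline G)$ by zero. Iterating \eqref{eq:LY} and using Proposition~\ref{prop:basic}(b) proves the first claim. For the second, put $t_j=j\wedge t$ and write
\[
T_t^\delta-T_t^0=\sum_{0\le j<t}T^0_{t-t_{j+1}}\big(T^\delta_{t_{j+1}-t_j}-T^0_{t_{j+1}-t_j}\big)T^\delta_{t_j}.
\]
Applied to $f$, each term has $L^1$ norm at most $C\sqrt\delta\,e^{-c_1t}\|f\|_{C^1}$. Decreasing $c_1$ absorbs the number of terms.
\end{proof}

Put $c_*=c_1/2$. For $t\in(-\infty,\infty]$ and complex $\lambda$ with $0\le\operatorname{Re}\lambda\le c_*$, define
\[
F_\delta(t,z)=\E_z^\delta[\varphi(Z_\tau);\tau\le t],\qquad
R_\delta^\lambda f=\int_0^\infty e^{\lambda s}T_s^\delta f\,ds,\qquad
u_\delta^\lambda(z)=\E_z^\delta[e^{\lambda\tau}\varphi(Z_\tau)].
\]
Dynkin's formula gives, for $t\ge0$,
\begin{equation}\label{eq:dynkin}
F_\delta(t)=\varphi-T_t^\delta\varphi+\int_0^tT_s^\delta\calL_\delta\varphi\,ds,\qquad
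u_\delta^\lambda=\varphi+R_\delta^\lambda(\calL_\delta+\lambda)\varphi.
\end{equation}
Let $\delta>0$ and $f\in C^\infty(\overline G)$. By elliptic theory, $R_\delta^\lambda f$ is the $C^\infty(\overline G)$ solution of $(\calL_\delta+\lambda)u=-f$ that vanishes on $\partial G$. The function $F_\delta$ vanishes for $t\le0$ and is continuous across $t=0$ inside $G$. It is therefore a smooth solution of $\partial_tF=\calL_\delta F$ on all of $\R\times G$.

\begin{corollary}\label{cor:conv}
We have $\sup_{t\le\infty}\|F_\delta(t)-F_0(t)\|_{L^1(G)}\le C\sqrt\delta$. Moreover, $F_\delta\to F_0$ in $C^\infty_{\rm loc}(\R\times G)$, while $R_\delta^\lambda f\to R_0^\lambda f$ and $u_\delta^\lambda\to u_0^\lambda$ in $L^1(G)$ and in $C^\infty_{\rm loc}(G)$.
\end{corollary}

\begin{proof}
The $L^1$ statements follow from \eqref{eq:dynkin} and Proposition~\ref{prop:sqrt}. Proposition~\ref{prop:basic}(c), applied to $F_\delta$, $e^{-\lambda t}R_\delta^\lambda f$ and $e^{-\lambda t}u_\delta^\lambda$, gives uniform local bounds on all derivatives. The functions at $\delta=0$ are continuous in $z$ by part (b). They therefore agree everywhere with the smooth limits.
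\end{proof}

The first-order rate starts from a boundary estimate that holds in every smooth set.

\begin{lemma}[Barrier]\label{lem:barrier}
Let $\varrho>0$, $0<\delta\le1$ and $z_0\in\partial G$. Suppose $u\in C^2(\overline G\cap B(z_0,\varrho))$ vanishes on $\partial G$ and $|u|+|\calL_\delta u|\le1$. Then
\[
|u(z_0+t\nu(z_0))|\le\frac{Ct}{\alpha_\delta(z_0)},\qquad0\le t\le t_0.
\]
The constants $C,t_0$ depend only on $\varrho$ and on local bounds for the coefficients and the boundary.
\end{lemma}

\begin{proof}
Let $s=\alpha_\delta(z_0)^{1/2}$. The functions $\alpha_\delta^{1/2}=|\D_\delta^{1/2}\nabla\phi|$ are uniformly bounded and Lipschitz. For a small fixed $c$ we thus have $cs<\varrho$, and $\alpha_\delta\ge s^2/4$ on $B(z_0,cs)$. On $V=B(z_0,cs)\cap\{0<\phi<s^2\}$, set
\[
w=C_1\big(1-e^{-\mu\phi/s^2}\big)+\frac{|z-z_0|^2}{c^2s^2}.
\]
For a large fixed $\mu$,
\[
\calL_\delta\big(1-e^{-\mu\phi/s^2}\big)\le s^{-2}e^{-\mu\phi/s^2}\big(C\mu-\eps\mu^2/4\big)\le-e^{-\mu}s^{-2}.
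\]
The quadratic term contributes at most $Cs^{-2}$. For $C_1$ large, $\calL_\delta w\le-1$ in $V$ and $w\ge1$ on $\partial V\cap G$. The maximum principle gives $|u|\le w$ in $V$. This proves the claim for $t\le\min(cs,s^2)$. For larger $t$ it follows from $|u|\le1$.
\end{proof}

We must next average the singular weight $\alpha_\delta^{-1}$ over the exit point. For a fixed $K_0\ge1$, define the layer
\[
\Lambda_s=\{|\phi|\le K_0s^2,\ |\nabla_r\phi|\le K_0s\}.
\]

\begin{lemma}[The characteristic layer]\label{lem:layer}
Suppose Assumption~\ref{ass:rank} holds, and let $0<\kappa<3/2$. For all sufficiently small $s$ and $\delta$, and for $0<t\le2$,
\[
|\Lambda_s|\le Cs^5,\qquad\|P_t^\delta\one_{\Lambda_s}\|_\infty\le C(s^2/t)^\kappa.
\]
\end{lemma}

\begin{proof}
The sets $\Lambda_s$ shrink to the compact set $\Gamma$. It suffices to treat $\Lambda_s\cap B(z_0,\varrho)$ for $z_0\in\Gamma$ and some small $\varrho$. Choose three components $\Psi$ of $\nabla_r\phi$ such that $\nabla_r\Psi(z_0)$ has rank three. Since $\nabla_r\phi(z_0)=0$ and $\nabla_q\phi(z_0)\ne0$, the map $(\phi,\Psi)$ is a submersion at $z_0$. This gives the volume bound $Cs^2s^3$.

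Multiply $\Psi$ by an invertible matrix so that $2\eps\nabla\Psi\,\D_0\nabla\Psi^\top=I_3$ at $z_0$. Use a cutoff at scale $\varrho$ to replace $\Psi$ by its linearization outside $B(z_0,2\varrho)$, without changing it on $B(z_0,\varrho)$. The new map has bounded second derivatives, and $|\nabla\Psi-\nabla\Psi(z_0)|\le C\varrho$ everywhere.

Choose $\iota>0$ with $3(1-\iota)\ge2\kappa\ell$, where $\ell=1+2\iota$. If $\varrho$ and $\delta$ are small, the It\^o process $Y_t=\Psi(X_t^\delta(z))$ has a bounded drift $\beta_t$, and its covariance rate $\mathsf a_t$ lies between $(1-\iota)I_3$ and $(1+\iota)I_3$. For $\psi(u,y)=u^{-\kappa}e^{-|y|^2/(2\ell u)}$,
\[
\frac{(-\partial_u+\frac12\mathsf a:\nabla^2+\beta\cdot\nabla)\psi}{\psi}
=\frac{2\kappa\ell-\operatorname{tr}\mathsf a}{2\ell u}
+\frac{y\cdot\mathsf ay-\ell|y|^2}{2\ell^2u^2}-\frac{\beta\cdot y}{\ell u}
\le\frac{|\beta|^2}{2\iota}.
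\]
It\^o's formula gives $\E\psi(s^2,Y_t)\le e^{Ct}\psi(s^2+t,Y_0)\le Ct^{-\kappa}$. On $\Lambda_s\cap B(z_0,\varrho)$ we have $|\Psi|\le Cs$, so $\psi(s^2,\Psi)\ge cs^{-2\kappa}$ there. Markov's inequality completes the proof.
\end{proof}

\begin{lemma}[Square integrability of the exit weight]\label{lem:weight}
Under Assumption~\ref{ass:rank} there is $\delta_0>0$ such that the functions
\[
V_\delta(z)=\E_z^\delta\big[\alpha_\delta(Z_\tau)^{-1};\tau\le1\big],\qquad0<\delta\le\delta_0,
\]
are bounded in $L^2(G)$.
\end{lemma}

\begin{proof}
For $\sqrt\delta\le s\le1$, let $v_s(z)=\Pbb_z^\delta(\tau\le1,\ |\nabla_r\phi(Z_\tau)|\le s)$. Start the cutoff process at $y\in\partial G$ with $|\nabla_r\phi(y)|\le s$. Then $\E\sup_{t\le s^2}|\nabla_r\phi(X_t^\delta)|^2\le Cs^2$. The process $\phi(X_t^\delta)$ has bounded drift, and its expected quadratic variation at time $s^2$ is at most $Cs^2(s^2+\delta)\le Cs^4$. By Doob's inequality we can fix $K_0$ so that the process stays in $\Lambda_s$ during $[0,s^2]$ with probability at least $1/2$. For small $s$ we have $\Lambda_s\subset O$, and the strong Markov property gives
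\begin{equation}\label{eq:occupation}
v_s\le2s^{-2}\int_0^2P_t^\delta\one_{\Lambda_s}\,dt.
\end{equation}

Let $\vartheta=1/(4m_0)$ and $\kappa=(3-\vartheta)/2$. Lemma~\ref{lem:layer} and Proposition~\ref{prop:basic}(a) give $\|P_t^\delta\one_{\Lambda_s}\|_1\le Cs^5$ and
\[
\|P_t^\delta\one_{\Lambda_s}\|_\infty
\le C(s^2/t)^{\kappa(1-\vartheta)}(s^5t^{-m_0})^\vartheta
\le Cs^{3+\vartheta}t^{-7/4}.
\]
Hence $\|P_t^\delta\one_{\Lambda_s}\|_2\le Cs^{4+\vartheta/2}t^{-7/8}$, which is integrable in $t$. By \eqref{eq:occupation},
\[
\|v_s\|_2\le Cs^{2+\vartheta/2}.
\]
After increasing $C$, this holds for all $s\in[\sqrt\delta,1]$. On $\partial G$ we have $\alpha_\delta\ge c(\delta+|\nabla_r\phi|^2)$. Thus $V_\delta\le C\sum_j4^jv_{2^{-j}}$, where the sum is over $j\ge0$ with $2^{-j}\ge\sqrt\delta$. It follows that $\|V_\delta\|_2\le C\sum_{j\ge0}2^{-j\vartheta/2}$.
\end{proof}

The barrier and the exit weight now combine to control the full gradient.

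\begin{proposition}[Uniform Sobolev estimate]\label{prop:H1}
Suppose Assumption~\ref{ass:rank} holds. For $0\le\delta\le\delta_0$, $0\le\operatorname{Re}\lambda\le c_*$ and $f\in C^\infty(\overline G)$, we have $R_\delta^\lambda f\in H_0^1(G)$ and
\[
\|R_\delta^\lambda f\|_{H^1}\le C(1+|\lambda|)\|f\|_{C^1},\qquad
\|u_\delta^\lambda\|_{H^1}\le C(1+|\lambda|)^2.
\]
Both families converge weakly in $H^1(G)$ as $\delta\downarrow0$.
\end{proposition}

\begin{proof}
Let $\delta>0$, $u=R_\delta^\lambda f$, and normalize $(1+|\lambda|)\|f\|_{C^1}=1$. Then $|u|+|\calL_\delta u|\le C$. Lemma~\ref{lem:barrier}, applied to the real and imaginary parts, gives $|\nabla u|\le C/\alpha_\delta$ on $\partial G$. In $G$,
\[
(\calL_\delta+\lambda)\nabla u+(Db_\delta)^\top\nabla u=-\nabla f.
\]
We use the classical representation through the derivative flow (cf.\ \cite{Fre85}). Let $\dot J_t=Db_\delta(Z_t)J_t$ with $J_0=I$, and let $\sigma=\tau\wedge1$. By It\^o's formula,
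\[
\nabla u(z)=\E_z^\delta\Big[e^{\lambda\sigma}J_\sigma^\top\nabla u(Z_\sigma)
+\int_0^\sigma e^{\lambda t}J_t^\top\nabla f(Z_t)\,dt\Big].
\]
Since $J$ is bounded up to time $\sigma$,
\[
|\nabla u|\le C\big(1+V_\delta+T_1^\delta|\nabla u|\big)\le C\big(1+V_\delta+\|\nabla u\|_2\big),
\]
where the last step uses Proposition~\ref{prop:basic}(a). We use this bound on $\{0<\phi<\ell\}$, which has volume at most $C\ell$. On $\{\phi\ge\ell\}$, Proposition~\ref{prop:basic}(c) applied to $e^{-\lambda t}u$ gives $|\nabla u|\le C_\ell$. By Lemma~\ref{lem:weight},
\[
\|\nabla u\|_2\le C_\ell+C\sqrt\ell\,\|\nabla u\|_2.
\]
The norm is finite because $\delta>0$, so a small fixed $\ell$ gives the first estimate. The second follows from \eqref{eq:dynkin}. Weak compactness and Corollary~\ref{cor:conv} give the convergence and the case $\delta=0$.
\end{proof}

In what follows we use the bilinear form
\[
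\calB_\delta(u,v)=\eps\int_G\nabla v\cdot(\D_\delta+\Q)\nabla u\,d\pi^\eps.
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Reduction to a weak estimate.} Put $w_\delta=\partial_t(F_\delta-F_0)$, so that $e_\delta(z)=\int_0^\infty\Theta(t)w_\delta(t,z)\,dt$. Choose an open set $G'$ with $K\subset G'\Subset G$, and let $O_t=(t-1,t+1)\times G'$. We have
\[
(\partial_t-\calL_\delta)w_\delta=\delta\,\calS\partial_tF_0.
\]
By Proposition~\ref{prop:basic}(b), $\int_{t-2}^{t+2}|\partial_sF_0(s,z)|\,ds\le Ce^{-c_0t}$. By part (c), all derivatives of $\partial_tF_0$ are then $O(e^{-c_0t})$ on $O_t$. A second application of (c) gives
\begin{equation}\label{eq:upgrade}
\|w_\delta\|_{C^1([t-1/2,t+1/2]\times K)}\le C\big(\delta e^{-c_0t}+\|w_\delta\|_{-6,O_t}\big),\qquad t\ge0.
\end{equation}
We take $c=c_*/2$ in the theorem.

\emph{Proof of (i).} By \eqref{eq:dynkin}, in the sense of distributions,
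\[
w_\delta=-\partial_t\big[\one_{\{t\ge0\}}(T_t^\delta-T_t^0)\varphi\big]
+\one_{\{t\ge0\}}\big(T_t^\delta\calL_\delta\varphi-T_t^0\calL_0\varphi\big).
\]
Proposition~\ref{prop:sqrt} gives $\|w_\delta\|_{-6,O_t}\le C\sqrt\delta\,e^{-c_1t}$. Insert this in \eqref{eq:upgrade} and integrate against $\Theta$. The $L^1$ bound is in Corollary~\ref{cor:conv}.

\emph{Proof of (ii).} By (i) we may assume $\delta\le\delta_0$. Let $f\in C^\infty(\overline G)$ and $g=R_0^{\lambda,*}f$. By Proposition~\ref{prop:H1}, the weak formulations pass to $\delta=0$. Thus, for $v\in H_0^1(G)$ and $0\le\delta\le\delta_0$,
\[
\calB_\delta(u_\delta^\lambda,v)=\lambda\int_Gu_\delta^\lambda v\,d\pi^\eps,\qquad
\calB_0(v,g)=\int_Gv(\lambda g+f)\,d\pi^\eps.
\]
Take $v=g$ in the first identity, at $\delta$ and at $0$, and take $v=u_\delta^\lambda-u_0^\lambda$ in the second. We get the exact formula
\begin{equation}\label{eq:duality}
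\int_G(u_\delta^\lambda-u_0^\lambda)f\,d\pi^\eps
=-\eps\delta\int_G\nabla_qu_\delta^\lambda\cdot\nabla_qg\,d\pi^\eps.
\end{equation}
The right side is bounded by $C\delta(1+|\lambda|)^3\|f\|_{C^1}$, and it converges after division by $\delta$.

Let $\psi\in C_c^\infty(O_t)$ with $\|\psi\|_{C^6}\le1$. For $\lambda=c_*+i\xi$, put
\[
f_\xi(z)=\frac1{2\pi\varpi(z)}\int_\R e^{-\lambda s}\psi(s,z)\,ds.
\]
Integration by parts gives $\|f_\xi\|_{C^1}\le Ce^{-c_*t}(1+|\xi|)^{-5}$. By Fourier inversion,
\[
\iint w_\delta\psi=\int_\R d\xi\int_G(u_\delta^\lambda-u_0^\lambda)f_\xi\,d\pi^\eps.
\]
Hence $\|w_\delta\|_{-6,O_t}\le C\delta e^{-c_*t}$. By dominated convergence in $\xi$, $w_\delta/\delta$ also converges as a distribution. Now \eqref{eq:upgrade} gives $|w_\delta(t,z)|\le C\delta e^{-c_*t}$ on $K$. It also makes the convergence of $w_\delta/\delta$ locally uniform, by the Arzel\`a--Ascoli theorem. Integration against $\Theta$ proves (ii).

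\emph{Proof of (iii).} Take $G=\Omega$ and $\lambda=0$. Then $e=h_\delta-h$ tends weakly to zero in $H_0^1(\Omega)$, and $\calB_\delta(h_\delta,e)=\calB_0(h,e)=0$. Subtracting and dividing by $\eps\delta$,
\[
\int_\Omega\Big(\frac a\delta|\nabla_re|^2+|\nabla_qe|^2\Big)d\pi^\eps
=-\int_\Omega\nabla_qh\cdot\nabla_qe\,d\pi^\eps\longrightarrow0.
\]
This proves strong convergence.

From $\calL_\delta(h_\delta-h)=-\delta\calS h$ we obtain $\calL_0\dot h=-\calS h$. Suppose $\Omega$ is connected and $\dot h\equiv0$. Then $\calS h=0$, so $\calL_1h=0$. Since $h-h_1\in H_0^1(\Omega)$, elliptic uniqueness gives $h=h_1$. In particular, $h$ is continuous on $\overline\Omega$ and strictly positive in $\Omega$.

Choose a point $(q^0,r^0)\in\calD$ whose coordinate $r_1^0$ exceeds the maximum of $r_1$ on $\overline A\cup\overline B$. On the bounded open slice $\{q:(q,r^0)\in\Omega\}$, the function $h$ solves the elliptic equation $\calS h=0$ with zero boundary values. Hence $h(q^0,r^0)=0$, a contradiction.
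\end{proof}

\subsection{Equilibrium Measures and Capacity--Hitting Identities}\label{sec:measure}

In this subsection $\phi$, $\nu$, $\Gamma$ and $\calB_\delta$ refer to $G=\Omega$. Let $\tau_{\mathcal C}$ be the exit time from $\calD\setminus\overline B$. For $\delta>0$, the classical equilibrium measure on $\partial A$ and the capacity are
\[
d\eta_\delta=-\eps\alpha_\delta\varpi\,\partial_\nu h_\delta^*\,dS,\qquad\Cap_\delta=\eta_\delta(\partial A).
\]
Since $\nabla h_\delta^*$ is normal to $\partial\Omega$ and $\nu\cdot\Q\nu=0$, the divergence theorem gives
\begin{equation}\label{eq:green}
\int_{\partial A}\Phi\,d\eta_\delta=\calB_\delta(\Phi,h_\delta^*)
=\int_{\calD\setminus\overline B}h_\delta^*(-\calL_\delta\Phi)\,d\pi^\eps.
\end{equation}
Here $\Phi$ vanishes on $\partial B\cup\partial\calD$. The first equality needs $\Phi\in C^1(\overline\Omega)$, and the second needs $\Phi\in C^2(\overline\calD\setminus B)$. For $\delta,\delta'>0$, the first equality gives $\Cap_{\delta'}=\calB_{\delta'}(h_\delta,h_{\delta'}^*)$ and $\Cap_\delta=\calB_\delta(h_\delta,h_\delta^*)$. The latter equals $\calB_\delta(h_\delta,h_{\delta'}^*)$, because $\calL_\delta h_\delta=0$. Therefore
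\begin{equation}\label{eq:capdiff}
\Cap_\delta-\Cap_{\delta'}=\eps(\delta-\delta')\int_\Omega\nabla_qh_\delta\cdot\nabla_qh_{\delta'}^*\,d\pi^\eps.
\end{equation}

The next lemma makes the normal derivatives converge away from $\Gamma$. It uses Doob's transform of killed Brownian motion into the three-dimensional Bessel process.

\begin{lemma}[Boundary quotients]\label{lem:quotient}
Let $z_0\in\partial\Omega\setminus\Gamma$ and $\varrho>0$. Consider all $\delta\in(0,1]$ and all $u\in C^2(\overline\Omega\cap B(z_0,\varrho))$ with $\calL_\delta u=0$, $|u|\le1$, and $u=0$ on $\partial\Omega$. The quotients $u/\phi$ are uniformly bounded and equicontinuous on a fixed neighborhood of $z_0$ in $\overline\Omega$.
\end{lemma}

\begin{proof}
Near $z_0$ we have $\alpha_\delta\ge c$, so Lemma~\ref{lem:barrier} gives boundedness. Put $x=\phi$, and extend a chart $y$ of $\partial\Omega$ so that it is constant along the field $\D_\delta\nabla\phi/\alpha_\delta$. On a fixed box, these coordinates and their inverses are smooth uniformly in $\delta$. They remove the mixed second derivatives:
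\[
(2\eps\alpha_\delta)^{-1}\calL_\delta=\tfrac12\partial_x^2+\beta\,\partial_x+\tfrac12\Sigma\Sigma^\top:\nabla_y^2+e\cdot\nabla_y,
\qquad\Sigma=\alpha_\delta^{-1/2}(Dy)\D_\delta^{1/2}.
\]
Write $u=x\exp(-\int_0^x\beta)\,v$. Then $v$ is bounded, and
\[
\big|\big(\tfrac12\partial_x^2+x^{-1}\partial_x+\tfrac12\Sigma\Sigma^\top:\nabla_y^2+\tilde e\cdot\nabla_y\big)v\big|\le C,
\]
where $\tilde e$ is uniformly smooth. Extend $\Sigma$ and $\tilde e$ to bounded Lipschitz functions. The last operator generates the process
\[
x_t=|(x,0,0)+W'_t|,\qquad dy_t=\tilde e(x_t,y_t)\,dt+\Sigma(x_t,y_t)\,dW_t,
\]
where $W'$ is an independent Brownian motion in $\R^3$. If two copies use the same noises, their $x$-components stay within their initial distance. By Gr\"onwall's lemma, the mean distance of the copies at time $t\le1$ is at most $C$ times their initial distance.

Start in the box of half the size, with $x>0$. Then $x_t$ never vanishes. The probability of leaving the box of three-quarter size by time $t$ is at most $Ct$, and $\Pbb(x_t\le2\ell)\le C\ell/\sqrt t$. Let $\chi_\ell$ be a cutoff supported in the part of the full box where $x\ge\ell$, and equal to $1$ on the part of the three-quarter box where $x\ge2\ell$. It\^o's formula gives
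\[
|v(x,y)-\E(\chi_\ell v)(x_t,y_t)|\le C(t+\ell/\sqrt t).
\]
By Proposition~\ref{prop:basic}(c), $\chi_\ell v$ is Lipschitz with a constant $C_\ell$. Hence $|v(z)-v(z')|\le C(t+\ell/\sqrt t)+C_\ell|z-z'|$. Taking $\ell=t$ small proves equicontinuity.
\end{proof}

\begin{theorem}[Equilibrium measure and capacity]\label{thm:measure}
Suppose Assumption~\ref{ass:dyn} holds in the bounded-domain setup. There is a unique finite measure $\eta$ on $\partial A$ such that
\begin{equation}\label{eq:weak}
\int_{\partial A}\Phi\,d\eta=\int h^*(-\calL_0\Phi)\,d\pi^\eps,\qquad\Phi\in C_c^\infty(\calD\setminus\overline B).
\end{equation}
Its mass $\Cap=\eta(\partial A)$ is positive, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item The measure $\eta$ has a bounded density with respect to $dS$. On $\partial A\setminus\Gamma$, the derivative $\partial_\nu h^*$ exists, and the density is $-\eps a|\nabla_r\phi|^2\varpi\,\partial_\nu h^*$. If $\Gamma\cap\partial A$ has zero surface measure, as for a ball, then $\eta_\delta\to\eta$ in total variation.
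\item For every Borel function $f\ge0$,
\begin{equation}\label{eq:hitting}
\int_{\partial A}\E_z\Big[\int_0^{\tau_{\mathcal C}}f(Z_t)\,dt\Big]\eta(dz)=\int fh^*\,d\pi^\eps.
\end{equation}
\item For each smooth $\Phi$, $|\int\Phi\,d\eta_\delta-\int\Phi\,d\eta|\le C\sqrt\delta$. If $\Omega$ satisfies Assumption~\ref{ass:rank}, the bound improves to $C\delta$, and \eqref{eq:expansion} holds.
\end{enumerate}
\end{theorem}

By \eqref{eq:weak}, $\eta$ is the weak equilibrium measure of \cite{HLWZ26} in their setting. The case $f=1$ of \eqref{eq:hitting} is their capacity--hitting identity.

\begin{proof}
Lemma~\ref{lem:barrier}, applied to $1-h_\delta^*$, shows that the densities $d\eta_\delta/dS$ take values in a fixed interval $[0,C]$. By \eqref{eq:green} and Corollary~\ref{cor:conv}, their integrals against smooth functions converge to the right side of \eqref{eq:weak}. The densities therefore converge weakly-$*$ in $L^\infty(\partial A)$, and the limit defines $\eta$. Uniqueness is clear.

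By Lemma~\ref{lem:quotient}, $(1-h_\delta^*)/\phi$ converges uniformly up to the boundary near each point of $\partial A\setminus\Gamma$. Thus $\partial_\nu h^*$ exists there and is the limit of $\partial_\nu h_\delta^*$. Dominated convergence completes (i).

For $f\in C_c^\infty(\R^N)$, take $\Phi=R_\delta^0f$ in \eqref{eq:green}, where the resolvent is that of $\calD\setminus\overline B$. These functions converge uniformly on $\partial A$ by Corollary~\ref{cor:conv}. This proves \eqref{eq:hitting} for such $f$. Both sides are integrals of $f$ against Radon measures, so the identity extends to Borel $f\ge0$. Taking $f=1$ shows that $\eta\ne0$.

Finally, for $\Phi\in C_c^\infty(\calD\setminus\overline B)$,
\[
\int\Phi\,d(\eta_\delta-\eta)=-\int_\Omega(h_\delta^*-h^*)\calL_0\Phi\,d\pi^\eps-\delta\int h_\delta^*\calS\Phi\,d\pi^\eps.
\]
The two rates follow from Corollary~\ref{cor:conv} and from the adjoint version of \eqref{eq:duality}. Under Assumption~\ref{ass:rank}, let $\delta'\downarrow0$ in \eqref{eq:capdiff} and use Theorem~\ref{thm:main}(iii) to obtain \eqref{eq:expansion}.
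\end{proof}

\subsection{Passage to the Whole Space}\label{sec:whole}

We now take $\calD=\R^N$ and $B\ne\varnothing$. Then $\tau_{\mathcal C}$ is the hitting time of $\overline B$, and $h^*$ is the probability that the adjoint process hits $\overline A$ before $\overline B$. We replace the Lyapunov function of \cite{HLWZ26} by cutoffs of small energy, in the spirit of the recurrence criteria of \cite{GT18}.

\begin{proposition}[No growth condition is needed]\label{prop:whole}
Consider a Langevin chain of any order $n\ge2$, with $U\in C^\infty(\R^d)$ and $\int e^{-U/\eps}<\infty$. Let $A,B$ be nonempty smooth sets with disjoint closures. From every point, the forward and adjoint processes almost surely enter $B$ before any explosion. There is a unique finite measure $\eta$ on $\partial A$ satisfying \eqref{eq:weak} with $\calD=\R^N$. It is nonzero and satisfies \eqref{eq:hitting}. It has a bounded density, given off $\Gamma$ by the formula of Theorem~\ref{thm:measure}(i).
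\end{proposition}

\begin{proof}
Let $\zeta:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The functions $\zeta_j=\zeta(H/j)\zeta(|x_1|/j)$ are smooth and compactly supported, and equal $1$ on any given compact set for large $j$. Since $\Q\nabla H\cdot\nabla H=0$,
\begin{equation}\label{eq:cutoffs}
|\Q\nabla H\cdot\nabla\zeta_j|\le C|x_2|/j,\qquad|\nabla_r\zeta_j|\le C|r|/j.
\end{equation}
Both bounds tend to zero in $L^1(\pi^\eps)$ and $L^2(\pi^\eps)$.

Fix a closed ball $B'\subset B$. Let $k_{\delta,R}$ be the probability of hitting $B'$ before leaving $B(0,R)$. Let $j$ be large, and then $R$ large. On $G=B(0,R)\setminus B'$ we have $\calB_\delta(k_{\delta,R},k_{\delta,R}-\zeta_j)=0$. Integrate the $\Q$-term by parts and apply Young's inequality to the $\D_\delta$-term. This gives
\[
\eps a\int_G|\nabla_rk_{\delta,R}|^2\,d\pi^\eps
\le\calB_\delta(\zeta_j,\zeta_j)+2\int|\Q\nabla H\cdot\nabla\zeta_j|\,d\pi^\eps.
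\]
Let $\delta\downarrow0$ and then $R\to\infty$. By Corollary~\ref{cor:conv} and Proposition~\ref{prop:basic}(c), the functions converge locally smoothly off $B'$. Their limit $k$ is the probability of hitting $B'$ before explosion, and $\calL_0k=0$ off $B'$. Letting $j\to\infty$ and using \eqref{eq:cutoffs}, we find $\nabla_rk=0$. Hence also $b_0\cdot\nabla k=0$. By the bracket condition, $k$ is constant on the connected set $\R^N\setminus B'$. By Lemma~\ref{lem:barrier}, $k$ tends to $1$ along the normal at a non-characteristic point of $\partial B'$. Thus $k\equiv1$. The adjoint process is also a Langevin chain, so the same holds for it.

Let $\eta^R$ and $h^{*,R}$ correspond to $\calD=B(0,R)$. Then $h^{*,R}\uparrow h^*$. Lemmas~\ref{lem:barrier} and~\ref{lem:quotient} are local, so their bounds near $\partial A$ do not depend on $R$. As in the proof of Theorem~\ref{thm:measure}, the densities of $\eta^R$ converge weakly-$*$, and pointwise off $\Gamma$. The limit satisfies \eqref{eq:weak} and has the stated density.

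Let $0\le f\in C_c^\infty(\R^N)$. For each $z$, the probability of entering the open set $B$ by some fixed time exceeds $1/2$. By continuity of the flow this remains true near $z$. By compactness, one time $T$ works on all of $\operatorname{supp}f$. The strong Markov property then gives
\[
\sup_z\E_z\int_0^{\tau_{\mathcal C}}f(Z_t)\,dt\le2T\|f\|_\infty.
\]
The corresponding expectations in $B(0,R)$ increase to this bounded function, so they converge in $L^1(\partial A)$. We may therefore let $R\to\infty$ in \eqref{eq:hitting}. The extension to Borel $f\ge0$ and the positivity of the mass follow as before.
\end{proof}

\subsection{Sharpness of the Rank Condition}\label{sec:two}

We show that three cannot be replaced by two in Assumption~\ref{ass:rank}. Take $N=3$, $d=2$, $\eps=1/2$, $a=1$ and $H=|r|^2/2$. Let $\Q_{12}=-\Q_{21}=1$ be the only nonzero entries of $\Q$. The dynamics are
\begin{equation}\label{eq:example}
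dq_t=r_{1,t}\,dt+\sqrt\delta\,dW_t^q,\qquad dr_t=-r_t\,dt+dW_t^r,
\end{equation}
and Assumption~\ref{ass:dyn} holds. Let $A=B(0,1)$, $B=\varnothing$ and $\calD=B(0,2)$. Then $\nabla_r^2\phi$ has rank two at every characteristic point.

The proof uses three known results.
\begin{enumerate}[label=(F\arabic*)]
\item For real Brownian motion, $\Pbb(\int_0^tW_s\,ds>-x\text{ for all }t\le1)\ge cx^{1/6}$ when $0<x\le1$ \cite{Sin92,IW94}.
\item Planar Brownian motion started at $0$ almost surely satisfies $|W_t|\le t^2$ along a sequence $t\downarrow0$. This is Spitzer's test \cite{Spi58} combined with time inversion.
\item Let $f\ge0$ solve $v\cdot\nabla_yf+\frac12\Delta_vf+\beta\cdot\nabla_vf=0$ on $\{|y|<1,|v|<1\}\subset\R^4$, with $|\beta|\le1$. Then $f\ge cf(0,0)$ on $\{|y|<c,|v|<c\}$, for a universal $c>0$. This is the kinetic Harnack inequality \cite{GIMV19} for time-independent solutions.
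\end{enumerate}

\begin{theorem}[Failure at rank two]\label{thm:two}
In this example, $(\Cap_\delta-\Cap)/\delta\to+\infty$ as $\delta\downarrow0$. Moreover, $\delta^{-1}\sup_K|h_\delta-h|\to\infty$ for some compact $K\subset\Omega$.
\end{theorem}

\begin{proof}
\emph{Step 1: a sign condition.} The function $v_\delta=-\partial_qh_\delta$ solves $\calL_\delta v_\delta=0$, and $qv_\delta\ge0$ on both spheres. By \eqref{eq:dynkin} and Proposition~\ref{prop:sqrt}, $\|v_\delta\|_{L^1(\Omega)}\le C$. By Lemma~\ref{lem:barrier}, $|v_\delta|\le C_1$ on $\partial\Omega\cap\{|q|<1/2\}$.

Choose a smooth convex $\Xi\ge0$ that vanishes on $[-C_1-1,C_1+1]$ and satisfies $|t|-C\le\Xi(t)\le|t|$. Extended by zero outside $\Omega$, the function $\Xi(v_\delta)$ is a smooth subsolution in $\{|q|<1/2\}$. Proposition~\ref{prop:basic}(c) gives $|v_\delta|\le C_2$ on $\Omega\cap\{q=0\}$. The maximum principle on the two halves of $\Omega$ now shows that
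\[
\tilde v_\delta:=C_2+\operatorname{sign}(q)v_\delta\ge0.
\]
Since $h_\delta^*(q,r)=h_\delta(q,-r)$, formula \eqref{eq:capdiff} and the $L^1$ bound give
\[
\frac{\Cap_\delta-\Cap_{\delta'}}{\eps(\delta-\delta')}
\ge\int_\Omega\tilde v_\delta(q,r)\tilde v_{\delta'}(q,-r)\,d\pi^\eps-C,\qquad0<\delta'<\delta.
\]
Let $\delta'\downarrow0$ and then $\delta\downarrow0$. By Corollary~\ref{cor:conv} and Fatou's lemma, the first claim follows once we show
\begin{equation}\label{eq:diverge}
\int_\Omega\tilde v_0(q,r)\tilde v_0(q,-r)\,dq\,dr=\infty.
\end{equation}
From now on $\delta=0$. Put $u(x)=1-h(1+x,0)$.

\emph{Step 2: $u(x)\ge cx^{1/6}$.} Start at $(1+x,0)$, and let $\sigma=1\wedge\inf\{t:|r_{1,t}|=2\}$. Up to time $\sigma$, the law of $r_1$ has density
\[
\exp\Big(\frac{\sigma-r_{1,\sigma}^2}2-\frac12\int_0^\sigma r_{1,t}^2\,dt\Big)\ge e^{-4}
\]
with respect to Wiener measure. By (F1), $q_t>1$ on $[0,\sigma]$ with probability at least $cx^{1/6}$. Independently, $|r_2|>2$ at time $1$ with positive probability. When both events occur, the process leaves $\calD$ by time $\sigma$ without meeting $\overline A$.

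\emph{Step 3: $u(0+)=0$.} Let $W$ be a planar Brownian motion, and let $I_t$ be the time integral of its first coordinate. The density of $(I_t,W_t)$ is bounded for $t\in[1,3]$. After entering $B(0,\ell)\subset\R^3$, with $\ell\le1$, this process stays in $B(0,C\ell)$ for time $\ell^2$ with probability at least $1/2$. It therefore visits $B(0,\ell)$ during $[1,2]$ with probability at most $C\ell$.

By scaling, the probability that $\max(|I_t|,|W_t|)\le t^2$ for some $t\in[2^{-j},2^{1-j}]$ is at most $C2^{-j/2}$. The Borel--Cantelli lemma and (F2) give $|I_t|>|W_t|^2$ along a sequence $t\downarrow0$. By the symmetry $W\mapsto-W$ and Blumenthal's law, almost surely $I_t<-|W_t|^2$ along such a sequence.

By Girsanov's theorem, the process \eqref{eq:example} started at $(1,0)$ satisfies $0<q_t<1-|r_t|^2$ at arbitrarily small times. At these times it lies in the open ball $A$. The path from $(1+x,0)$ is a translate of this path, so $u(x)\to0$.

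\emph{Step 4: divergence.} Rescale $q-1-x$ by $x/2$ and $r$ by $(x/2)^{1/3}$, and add a dummy second position variable. For small $x$, (F3) gives $\tilde v_0\ge c\,\tilde v_0(1+x,0)$ on the box $\{|q-1-x|<cx,\ |r|<cx^{1/3}\}$. This box is symmetric in $r$ and has volume of order $x^{5/3}$. If the integral in \eqref{eq:diverge} were finite, then $x^{5/3}\tilde v_0(1+x,0)^2\to0$. Since $\tilde v_0(1+x,0)=C_2+u'(x)$, we would have $u'(x)=o(x^{-5/6})$. Step 3 would give $u(x)=o(x^{1/6})$, contradicting Step 2.

For the last claim, use \eqref{eq:green} and \eqref{eq:weak} with a radial $\Phi\in C_c^\infty(\calD)$ equal to $1$ near $\overline A$. With $K=\operatorname{supp}\nabla\Phi$, they give $|\Cap_\delta-\Cap|\le C\delta+C\sup_K|h_\delta-h|$.
\end{proof}

For the third-order diffusion itself, the restriction $d\ge3$ is necessary for the Sobolev statement.

\begin{proposition}[Low dimensions]\label{prop:low}
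Consider \eqref{eq:third} with $d\le2$ in the bounded-domain setup, and let $A=B((m,0,0),\rho)$. If $\nabla U(\theta)\ne L(\theta-m)$ for some $\theta$ with $|\theta-m|<\rho$, then $h\notin H^1(\Omega)$.
\end{proposition}

\begin{proof}
Let $y=|(\theta-m,p)|$. Along trajectories, $y\dot y=p\cdot(\theta-m-L^{-1}\nabla U(\theta)+\gamma r)$. By hypothesis there is $z_0=(\theta_0,p_0,0)\in\partial A$ near which $\dot y\ge c$. Start near $z_0$ with $y=\rho$ and $r\ne0$. With probability at least $1/2$, $y$ increases at rate at least $c$ for a fixed short time. Since $\dot y$ is bounded in $\calD$, the process cannot then reach $\overline A$ within $\calD$ for a further fixed time. During that time, a large Brownian increment takes it out of $\calD$ with probability bounded below. Hence $1-h\ge c$ at these starting points.

Fix a small $r\ne0$ and the direction of $(\theta-m,p)$. By Lemma~\ref{lem:barrier} and Corollary~\ref{cor:conv}, $1-h\to0$ as $y\downarrow(\rho^2-|r|^2)^{1/2}$. So $h$ changes by at least $c$ along a segment of length at most $|r|^2/\rho$. On that segment, $\int|\nabla_qh|^2dy\ge c|r|^{-2}$. Integrate over the directions near that of $z_0$ and over small $r$. The result is infinite when $d\le2$.
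\end{proof}

\section{Conclusion}\label{sec:conclusion}

For the third-order Langevin diffusion in the bounded ball geometry with $d\ge3$, elliptic regularization changes the hitting laws at order exactly $\delta$, locally uniformly in the starting point. The capacity has the expansion \eqref{eq:expansion}. For the class of Assumption~\ref{ass:dyn}, curvature of rank three in the noise directions is sufficient for first order, and rank two is not. The rate $\sqrt\delta$, the flux formula away from characteristic points, and the whole-space identity for Langevin chains hold for every $d\ge1$.

We have not determined the exact order for \eqref{eq:third} when $d\le2$, nor proved first order in $L^1$ up to the boundary. Our rates concern bounded domains, and we do not track their dependence on $\eps$.

\appendix
\section{Uniform Estimates for the Cutoff Process}\label{app}

We use the following theorem of Kusuoka and Stroock \cite[Section~3]{KS85}. Let $V_0,\dots,V_l$ be $C_b^\infty$ vector fields. Suppose that $V_1,\dots,V_l$ and their iterated brackets with $V_0,\dots,V_l$, up to a fixed length, satisfy $\sum_V(V(z)\cdot\xi)^2\ge c|\xi|^2$ for all $z,\xi$. Then the semigroup of $V_0+\sum_{i\ge1}V_i^2$ has a smooth density. For $z,y$ in a bounded set and $0<t\le2$, each derivative satisfies
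\begin{equation}\label{eq:KS}
|\partial_z^\mu\partial_y^{\mu'}p_t(z,y)|\le Ct^{-m}e^{-c'|z-y|^2/t}.
\end{equation}
The constants depend on the fields only through the bracket length, the constant $c$, and bounds on the fields and their derivatives. Time derivatives obey the same type of bound, by the Kolmogorov equation.

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Choose $\tilde\chi\in C_b^\infty$ that vanishes on $O$ and equals $1$ outside the interior of $\{\chi=1\}$. The operator
\[
\tilde\calL_\delta=\eps\D_\delta:\nabla^2+\chi b_\delta\cdot\nabla+\sum_{i=1}^N(\tilde\chi\,\partial_i)^2
\]
equals $\calL_\delta$ on $O$. Its brackets span at every $(z,\delta)$. This follows from ellipticity if $\delta>0$ or $\tilde\chi(z)\ne0$, and from Assumption~\ref{ass:dyn} otherwise. The fields depend continuously on $\delta\in[0,1]$ and are constant outside a compact set. By compactness, the hypotheses of \eqref{eq:KS} hold uniformly in $\delta$. Let $\tilde P_t$ be the semigroup of $\tilde\calL_\delta$.

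(a) The first bound follows by a change of variables in $X_t^\delta$. The second follows from \eqref{eq:KS}, since $P_t^\delta\le\tilde P_t$ on nonnegative functions.

(b) For $\mu$ large, $\calL_\delta e^{\mu r_1}\ge c$ on $\overline G$. Dynkin's formula gives $\sup_{z,\delta}\E_z^\delta\tau<\infty$, and the Markov property gives the case $p=\infty$. The case $p=1$ follows from (a), since $T_1^\delta$ maps $L^1$ to $L^\infty$ and $G$ is bounded. For $s<t$,
\[
|T_t^\delta f(z)-\tilde P_sT_{t-s}^\delta f(z)|\le\|f\|_\infty\Pbb_z^\delta(\tau\le s).
\]
The function $\tilde P_sT_{t-s}^\delta f$ is continuous, and the right side tends to zero locally uniformly in $G$ as $s\downarrow0$.

(c) By a finite covering, assume that $V$ has time width at most $1$. Let $0\le\zeta\in C_c^\infty(V)$ equal $1$ near $K'$, and put $\mathcal P=\partial_t-\calL_\delta$. Duhamel's formula gives
\[
(\zeta u)(t)=\int_0^1\tilde P_s\big[(\zeta\mathcal Pu)(t-s)\big]ds
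+\int_0^1\tilde P_s\big[([\mathcal P,\zeta]u)(t-s)\big]ds.
\]
The operators $\tilde P_s$, $s\le1$, are uniformly bounded on $C_b^k$, by differentiation of the stochastic flow. The first term therefore has $C^k$ norm at most $C\|\mathcal Pu\|_{C^k(V)}$. It is nonpositive if $\mathcal Pu\le0$.

The commutator $[\mathcal P,\zeta]$ is a first-order operator whose coefficients are supported at a positive distance from $K'$. There, by \eqref{eq:KS}, the kernel $\one_{\{t>t'\}}p_{t-t'}(z,y)$ is smooth, with all derivatives bounded uniformly in $\delta$ and in $(t,z)\in K'$. After one integration by parts, the second term is bounded in $C^k(K')$ by $C\|u\|_{-m,V}$. Both assertions follow.
\end{proof}

\begin{thebibliography}{HLWZ26}
\small
\bibitem[BKS84]{BKS84} G. Ben Arous, S. Kusuoka and D. W. Stroock. The Poisson kernel for certain degenerate elliptic operators. \textit{J. Funct. Anal.} 56, 1984.
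\bibitem[BdH15]{BdH15} A. Bovier and F. den Hollander. \textit{Metastability: A Potential-Theoretic Approach}. Springer, 2015.
\bibitem[CC06]{CC06} P. Cannarsa and P. Cardaliaguet. Perimeter estimates for reachable sets of control systems. \textit{J. Convex Anal.} 13, 2006.
\bibitem[Der71]{Der71} M. Derridj. Un probl\`eme aux limites pour une classe d'op\'erateurs du second ordre hypoelliptiques. \textit{Ann. Inst. Fourier} 21, 1971.
\bibitem[Fre85]{Fre85} M. Freidlin. \textit{Functional Integration and Partial Differential Equations}. Princeton University Press, 1985.
\bibitem[GT18]{GT18} M. Gim and G. Trutnau. Recurrence criteria for generalized Dirichlet forms. \textit{J. Theoret. Probab.} 31, 2018.
\bibitem[GIMV19]{GIMV19} F. Golse, C. Imbert, C. Mouhot and A. Vasseur. Harnack inequality for kinetic Fokker--Planck equations with rough coefficients and application to the Landau equation. \textit{Ann. Sc. Norm. Super. Pisa Cl. Sci.} 19, 2019.
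\bibitem[HLWZ26]{HLWZ26} P. He, X. Li, Y. Wang and L. Zhu. Weak equilibrium measures and capacity--hitting identities for the hypoelliptic third-order Langevin diffusion. arXiv:2607.19752, 2026.
\bibitem[IW94]{IW94} Y. Isozaki and S. Watanabe. An asymptotic formula for the Kolmogorov diffusion and a refinement of Sinai's estimates for the integral of Brownian motion. \textit{Proc. Japan Acad. Ser. A} 70, 1994.
\bibitem[KW26]{KW26} K. Kim and M. Weidner. Sharp regularity near the grazing set for kinetic Fokker--Planck equations. arXiv:2603.04121, 2026.
\bibitem[Kne51]{Kne51} M. Kneser. \"Uber den Rand von Parallelk\"orpern. \textit{Math. Nachr.} 5, 1951.
\bibitem[KS85]{KS85} S. Kusuoka and D. Stroock. Applications of the Malliavin calculus, Part II. \textit{J. Fac. Sci. Univ. Tokyo Sect. IA Math.} 32, 1985.
\bibitem[Kuz76]{Kuz76} N. N. Kuznetsov. Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation. \textit{USSR Comput. Math. Math. Phys.} 16, 1976.
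\bibitem[LMS19]{LMS19} C. Landim, M. Mariani and I. Seo. Dirichlet's and Thomson's principles for non-selfadjoint elliptic operators with application to non-reversible metastable diffusion processes. \textit{Arch. Ration. Mech. Anal.} 231, 2019.
\bibitem[LY73]{LY73} A. Lasota and J. A. Yorke. On the existence of invariant measures for piecewise monotonic transformations. \textit{Trans. Amer. Math. Soc.} 186, 1973.
\bibitem[LRS26]{LRS26} S. Lee, M. Ramil and I. Seo. Eyring--Kramers law for the underdamped Langevin process. arXiv:2503.12610v2, 2026.
\bibitem[MMW$^+$21]{MMW21} W. Mou, Y.-A. Ma, M. J. Wainwright, P. L. Bartlett and M. I. Jordan. High-order Langevin diffusion yields an accelerated MCMC algorithm. \textit{J. Mach. Learn. Res.} 22(42), 2021.
\bibitem[OR73]{OR73} O. A. Oleinik and E. V. Radkevich. \textit{Second Order Equations with Nonnegative Characteristic Form}. Plenum Press, 1973.
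\bibitem[RR26]{RR26} M. Ramil and M. Rousset. Regular points and the boundary-value problem for a hypoelliptic process in a general smooth domain. arXiv:2609.39409, 2026.
\bibitem[Sil22]{Sil22} L. Silvestre. H\"older estimates for kinetic Fokker--Planck equations up to the boundary. arXiv:2206.12387, 2022.
\bibitem[Sin92]{Sin92} Ya. G. Sinai. Distribution of some functionals of the integral of a random walk. \textit{Theoret. Math. Phys.} 90, 1992.
\bibitem[Spi58]{Spi58} F. Spitzer. Some theorems concerning 2-dimensional Brownian motion. \textit{Trans. Amer. Math. Soc.} 87, 1958.
\bibitem[WZ26]{WZ26} Y. Wang and L. Zhu. An Eyring--Kramers law for the hypoelliptic third-order Langevin diffusion. arXiv:2607.20882, 2026.
\end{thebibliography}

\end{document}
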